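# G-MP: Max-Pressure Control with Sparse Connected Vehicles in Networks That Can Gridlock

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-pressure (MP) signal control can run on connected vehicle (CV) data alone, but the stability theorem of Tan et al. for this setting assumes that every occupied movement contains a CV at all times. We remove that assumption in a discrete-time queueing model with random turning, finite lanes and spillback. The network may contain cycles, so it can gridlock. Suppose that each lane stores at least $B$ vehicles, every entry has penetration rate at least $\xi$, and trips are limited to $H$ lanes, where $H$ is at least the number of lanes in the network. We propose guarded MP (G-MP), a decentralized controller that knows neither the demand nor the penetration rates. It never lets a lane fill, and it stabilizes every demand at least a fraction $\varepsilon$ below capacity, provided that

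$$B\ge C\left(\frac1\varepsilon+\frac{\log(H/\varepsilon)}{\xi}\right).$$

Here $C$ depends only on the network and on a bound on arrivals per slot. On a three-lane network, every CV-only controller needs storage of this order when $\xi\le1/2$, $\varepsilon\le1/400$ and $H\ge\max\{120,\log_2(1/\varepsilon)\}$. The trip limit cannot be dropped: without it, no CV-only controller stabilizes any positive demand on a two-lane ring when $\xi<1$.

## 1. Introduction

MP control gives the green to the movements whose upstream state most exceeds their downstream state. With unlimited storage and known queue lengths, this local rule stabilizes every demand in the interior of the admissible region (Tassiulas and Ephremides, 1992; Varaiya, 2013). Real networks offer neither. Al Asif et al. (2026) review the resulting extensions.

One line of work treats finite storage. Gregoire et al. (2015) and Li and Jabari (2019) build link capacity and vehicle position into the pressure. For packet networks, Giaccone et al. (2007) and Le et al. (2012) approach capacity as buffers grow, and Supittayapornpong and Neely (2015) obtain small buffers by allowing packet drops. These controllers observe the queues.

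A second line treats partial observation. Li et al. (2020) test MP with CV-based queue estimates in simulation. The closest work is CV-MP by Tan et al. (2025a), which computes pressure from CV travel times. Their Theorem 3 asserts stability under heterogeneous penetration if the observed and true movement states always have the same sign. Their Theorem 4 shows that CV-MP fails once the links of a phase fill up without a CV. Tan et al. (2025b) add historical data to prevent this starvation, and Zhu and Tan (2026) combine CV-based and detector-based pressures.

Two gaps remain. First, the sign condition restricts the sample path. Below full penetration it fails with positive probability as soon as one vehicle arrives. Second, the discharge equation of Tan et al. (2025a) has no term for a full downstream link. Once such links block traffic, unseen vehicles can fill a cycle and lock it permanently. *To our knowledge, it has not been determined how much storage and penetration CV-only control needs to be stable in a network that can gridlock.*

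The contributions are as follows.

- We replace the sign condition by an inequality between storage, penetration, trip limit and capacity reserve. Under it, G-MP stabilizes networks of arbitrary topology without any spillback (Theorem 1).
- We prove lower bounds for all CV-only controllers on two small networks (Theorems 2 and 3). In the parameter range given in the abstract, they match both terms of the inequality up to constant factors (Corollary 2).
- We show that, with unlimited trips, no CV-only controller is stable on a two-lane ring below full penetration (Theorem 2). On any network, G-MP still postpones the first spillback for a time doubly exponential in $\xi B$, given enough storage (Corollary 1).

These results concern a new controller, and a stochastic queueing model takes the place of the continuum model of Tan et al. (2025a). We make no claim about delay.

## 2. Preliminaries

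### 2.1 Network definition

Each movement $a$ is a first-in-first-out queue of length $Q_a$. The set $E$ contains the *entries*, which are fictitious source queues of unlimited size. The nonempty set $I$ contains the *lanes*, each of which stores at least $B$ vehicles.

A vehicle leaving $a$ turns into lane $b$ with probability $r_{ab}$ and exits with the remaining probability. If $r_{ab}>0$, then $a$ is a *predecessor* of $b$ and $b$ is a *successor* of $a$. No vehicle turns into an entry. The matrix $R=(r_{ab})$ has spectral radius below one, and cycles are allowed. Put $\Gamma=\mathrm{Id}-R^\top$. Then $\Gamma^{-1}\ge0$, and $(\Gamma^{-1})_{ba}>0$ exactly when $b$ is reachable from $a$.

A signal decision is a vector $s\in S$ of nonnegative integers, where $s_a$ is the number of discharge *attempts* given to $a$ in one slot. The finite set $S$ is a product over intersections, contains the unit vectors, and is closed under lowering coordinates. Let $d=\max_{s\in S}\|s\|_1$.

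### 2.2 Traffic flow dynamics

The network starts empty. The attempts of a slot are executed in a fixed order. An attempt at an empty queue does nothing. Otherwise the head vehicle makes its turn, unless the lane it has chosen is full. In that case it keeps its choice and waits. All turning choices are independent.

A vehicle that completes its $H$-th departure from a lane parks at once and takes no further storage. Setting $H=\infty$ gives the usual turning-ratio model.

Arrivals join the entries at the end of each slot. They are independent across entries, i.i.d. over slots, bounded by $\bar A$, and have mean vector $\lambda$.

### 2.3 CV observations

Each vehicle arriving at entry $a$ is independently a CV with probability $\xi_a\ge\xi>0$, and it keeps this status throughout its trip. Other vehicles are non-connected vehicles (NVs).

Entries have no physical length, so the controller sees only the number $Z_a$ of CVs waiting at each one. It also sees the lane and queue position of every CV inside the network. A controller is *CV-only* if its decisions depend only on the history of these observations and on an independent random seed. In the lower bounds it may also know all model parameters and the routes of all CVs that have arrived.

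Unprimed constants $c,C,C_0,\dots$ are positive and depend only on $R$, $S$ and $\bar A$. Primed constants may depend on all model parameters, but not on time. Unnumbered constants may change from line to line.

## 3. Methodology

### 3.1 Generalized MP controller

For weights $w\ge0$ on the movements, the pressures are $p=(\mathrm{Id}-R)w$, so that $p\cdot s=w\cdot\Gamma s$. An MP controller selects a decision attaining

$$\Pi(p)=\max_{s\in S}p\cdot s .$$

Weights that are accurate only with high probability do not suffice here. One gridlock, however unlikely, makes the expected queue grow linearly. The controller therefore also needs bounds that hold with certainty.

### 3.2 G-MP

For each lane $b$, G-MP keeps an estimate $V_b$, which determines the pressure, and an upper bound $U_b$, which guards against spillback. Its parameters are

$$n=\lfloor\kappa B\rfloor,\qquad W=\Big\lfloor\frac{B-1}{|I|}\Big\rfloor,\qquad T=\lceil C_0HB/\varepsilon\rceil,\qquad N=\lceil C_0T/\varepsilon\rceil,$$

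where the small constant $\kappa$ and the large constant $C_0$ are fixed in Section 4. Time is divided into *epochs*. An epoch consists of $T$ service slots followed by $|I|HB$ clearing slots.

1. **Start of an epoch.** Set $V=U=0$. For each entry, set $\omega_a=\min(Z_a/N,1)$ if $Z_a\ge dT$, and $\omega_a=0$ otherwise.
2. **Pressure.** In each service slot, use the weights $w=(\omega,V/n)$. Choose $s\in S$ to maximize $\sum_a s_a(p_a-d/n)$, with $s_a=0$ whenever $p_a\le d/n$.
3. **Guard.** Replace $s_a$ by $0$ if some successor $b$ of $a$ has $U_b>W-d$.
4. **Update.** At each attempt at $a$ in a service slot, lower $V_a$ by one if $a$ is a lane. For each successor $b$, add $r_{ab}$ to $V_b$ and one to $U_b$. If a CV joins $b$ at position $z$, which we call a *report*, then set $U_b=z$ and $V_b=\max(V_b,z-n)$.
5. **Clearing.** Close the entries and make $H$ passes. In each pass, every lane in turn receives $B$ attempts, one per slot.

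Step 2 splits over intersections, and $V_b$ and $U_b$ involve only the intersections adjacent to $b$. The only global resource is a common clock.

A lane is served in Step 2 only if $V_a>d$, so $V\ge0$ always. The decision of Step 2 satisfies

$$p\cdot s\ge\Pi(p)-d^2/n. \tag{1}$$

**Remark 1 (Origin of the ingredients).** Back-pressure on shadow queues appears in Bui et al. (2009), and capped source weights in Awerbuch and Leighton (1994). Comert and Cetin (2009) estimate queues from probe positions. Limiting the total population goes back to Davies (1972), and the guard is a form of credit-based flow control (Kung et al., 1994). Here the credits are returned only by CV reports and by clearing.

## 4. Road Network Stability

### 4.1 Definitions

**Definition 1 (Strong stability).** The network is strongly stable if
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\|Q(u)\|_1<\infty .$$

**Definition 2 (Admissible demand region).** Extending vectors on $E$ by zero on $I$, let
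$$\Lambda=\{\mu\in\mathbb R_+^E:\ \Gamma^{-1}\mu\in\operatorname{conv}S\},\qquad h(\omega)=\max_{\mu\in\Lambda}\omega\cdot\mu .$$

This is the usual region. It depends only on $R$ and $S$, and it ignores both storage and the trip limit.

The function $h$ is Lipschitz. Since $\Lambda$ contains a positive multiple of each unit vector, $h(\omega)\ge c\|\omega\|_\infty$ for $\omega\ge0$. For all weights $w\ge0$, with entry part $w_E$,

$$\Pi(p)\ge h(w_E),\qquad \Pi(p)\ge c\|w\|_2 . \tag{2}$$

The first inequality follows from $p\cdot\Gamma^{-1}\mu=w_E\cdot\mu$. The second follows from $w=(\mathrm{Id}-R)^{-1}p$ and $\Pi(p)\ge\max(0,\max_ap_a)$.

We use the maximal Azuma–Hoeffding inequality. A martingale with increments bounded by one moves by more than $x$ within $k$ steps with probability at most $2e^{-x^2/(2k)}$ (Hoeffding, 1963; Azuma, 1967).

### 4.2 Sufficient condition for stability in imperfect environments

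In Lemmas 1–3, $|I|\le H<\infty$ and $B$ is at least a large constant.

**Lemma 1 (No spillback).** Under G-MP, the lanes together always hold fewer than $B$ vehicles, and they are empty at the start of every epoch.

*Proof.* Suppose that an epoch starts with empty lanes. During service, $Q_b$ grows only through attempts at predecessors, and a report sets $U_b=Q_b$. Hence $Q_b\le U_b$.

In one slot $U_b$ grows by at most $d$, and it grows only if the slot starts with $U_b\le W-d$. Thus $U_b\le W$, and the lanes hold at most $|I|W<B$ vehicles. Clearing admits nobody, so no attempt is ever blocked. Each pass makes every remaining vehicle depart at least once, and $H$ passes empty the lanes. ∎

Since $U_b\le W$, at most $B$ predecessor attempts occur between consecutive reports on $b$, or before the first report.

During service, the error $e_b=Q_b-V_b$ changes in three ways.

- **(E1)** An attempt at a predecessor $a$ adds $\chi-r_{ab}$, where $\chi$ indicates that a vehicle joins $b$. Given the past, the mean of $\chi$ is at most $r_{ab}$.
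- **(E2)** An attempt at $b$ leaves $e_b$ unchanged if $b$ is nonempty. Otherwise it raises $e_b$ to a value that is at most $0$.
- **(E3)** A report replaces $e_b$ by $\min(e_b,n)$. We call the decrease a *correction*.

If $b$ is its own predecessor, (E2) is applied before (E1).

Let $Y$ be the sum of all corrections in an epoch. Let $M_b$ be the martingale obtained by summing $\chi-\mathbb E[\chi\mid\text{past}]$ over the predecessor attempts of $b$. Its increments dominate those in (E1). An epoch is *calm* if, for every $b$, $M_b$ changes by at most $n/2$ over every run of at most $B$ consecutive predecessor attempts in the service slots.

**Lemma 2 (Corrections are small).** We have $Y\le dBT$. Conditional on the past at the start of an epoch,
$$\mathbb EY\le CT/n,\qquad \mathbb P(\text{not calm})\le CTe^{-n^2/(8B)} .$$

*Proof.* There are at most $dT$ corrections, each of size at most $B$.

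The potential $(e_b^+)^2/(2n)$ is nonnegative and starts at zero. An (E1) step has nonpositive mean and size at most one, so it raises the potential by at most $1/(2n)$ in expectation. An (E2) step leaves it unchanged. A correction of size $y$ lowers it by at least $y$. This bounds $\mathbb EY$.

The last bound follows from the Azuma–Hoeffding inequality and a union bound over lanes and starting points. ∎

Next we describe when reports are frequent enough. For each entry $a$ and each lane $b$ reachable from it, fix a simple path from $a$ to $b$. Regard each vehicle's turning sequence as drawn in advance. Split the vehicles of entry $a$, in order of arrival, into *blocks* of $n$.

A block is *poor* if, for one of the fixed paths from $a$, it contains no CV whose route begins with that path. Blocks are independent of each other and of the arrival counts, and

$$\mathbb P(\text{a given block is poor})\le|I|e^{-c\xi n}. \tag{3}$$

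**Lemma 3 (Throughput of an epoch).** There is a constant $\kappa>0$ with the following property. In a calm epoch in which no poor block is admitted in full, the guard never acts, and the vector $D$ of vehicles admitted from the entries satisfies

$$\omega\cdot D\ge Th(\omega)-CT/n-CY. \tag{4}$$

*Proof.* Consider the service slots before the first action of the guard, if there is one. Every entry attempt succeeds, because an entry with $\omega_a>0$ starts with at least $dT$ vehicles. The constants in Steps 1–3 do not depend on $\kappa$, once $\kappa$ is small.

*Step 1: errors and corrections.* We have $e_b\le n$ at the start of the epoch, after a report, and after an attempt at the empty lane $b$. At most $B$ predecessor attempts have occurred since the latest such moment. Calmness gives

$$e_b\le 3n/2. \tag{5}$$

Take a period with at most $B$ predecessor attempts, and suppose that it contains a positive correction on $b$. The last such correction leaves $e_b=n$. No attempt in the period before that correction found $b$ empty, since $e_b$ would then have stayed at most $n/2$. Writing $\Delta Y_b$ for the total correction on $b$ in the period, we get $n\le 3n/2+n/2-\Delta Y_b$. Thus $\Delta Y_b\le n$.

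Splitting a longer period into such pieces gives

$$\Delta Y_b\le n+\kappa\cdot(\text{number of predecessor attempts in the period}). \tag{6}$$

*Step 2: the estimates stay of order $n$.* Over one slot, $V$ becomes $V-(\Gamma s)_I+y$, where $y\ge0$ collects the corrections. By (1) and (2),

$$V\cdot(\Gamma s)_I=n\,(p\cdot s-\omega\cdot s_E)\ge c\|V\|_2-Cn .$$

Since $\Gamma s$ is bounded, $\|V-(\Gamma s)_I\|_2\le\|V\|_2-c$ whenever $\|V\|_2$ exceeds a suitable constant multiple of $n$.

By (6), the corrections over $m$ slots total at most $|I|(n+\kappa dm)$. For small $\kappa$, the part growing with $m$ is less than the decrease $cm$. Starting from the last slot at which $\|V\|_2$ was below the threshold, we obtain $\|V\|_2\le Cn$ at all times. With (5), this gives $Q_b\le C_1n$ for an integer constant $C_1$.

*Step 3: reports keep the guard idle.* Let $x$ count the attempts in any period. The update rule gives

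$$x=\Gamma^{-1}\big(x_E,\ \Delta Y-\Delta V\big),\qquad \Delta Y\ge0,\qquad \|\Delta V\|_2\le Cn. \tag{7}$$

Hence there is an integer constant $C_2\ge2$ such that any period with $C_2n$ attempts at an entry gives at least $C_1n$ attempts to every lane reachable from that entry.

Fix $b$, and consider the period since its last report, or since the start of the epoch if there has been none. Suppose that an entry $a$ from which $b$ is reachable has had $|I|C_2n$ attempts in this period. Take $|I|$ consecutive parts of the period, each with $C_2n$ of these attempts.

The first part admits a whole block, and hence a CV that follows the fixed path to $b$. Each later part discharges all vehicles that were in the lanes of this path when the part began. The path has at most $|I|\le H$ lanes, so the CV joins $b$ within the period. This is a report, which is a contradiction.

Let $\mathcal A$ be the set of movements from which $b$ is reachable. It contains all predecessors of its members. We have just shown that $\sum_{a\in\mathcal A\cap E}x_a\le Cn$. Restricting (7) to $\mathcal A$ and using (6) gives

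$$\sum_{a\in\mathcal A}x_a\le Cn+C\kappa\sum_{a\in\mathcal A}x_a .$$

For small $\kappa$ this sum is at most $Cn$. Therefore $U_b\le C_1n+Cn$. Fix $\kappa$ so small that this is at most $W-d$ for large $B$. Then the guard cannot act for a first time.

*Step 4: throughput.* Since $\|V\|_2\le Cn$, in each service slot

$$\frac{\Delta\|V\|_2^2}{2n}\le-\frac Vn\cdot(\Gamma s)_I+\frac Cn+C\|y\|_1 .$$

Also $\omega\cdot s_E=p\cdot s-(V/n)\cdot(\Gamma s)_I$. By (1) and (2),

$$\omega\cdot s_E\ge h(\omega)-\frac Cn-C\|y\|_1+\frac{\Delta\|V\|_2^2}{2n}.$$

Summing over the $T$ service slots, starting from $V=0$, proves (4). ∎

**Theorem 1 (Stability of G-MP in imperfect CV environments).** There are constants $\kappa$, $C_0$ and $C_*$, depending only on $R$, $S$ and $\bar A$, such that the following holds. Let $0<\varepsilon\le1/2$, $|I|\le H<\infty$, and

$$B\ge C_*\left(\frac1\varepsilon+\frac{\log(H/\varepsilon)}{\xi}\right). \tag{8}$$

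For every $\lambda\in(1-\varepsilon)\Lambda$ and all penetration rates $\xi_a\ge\xi$, G-MP never lets a lane fill and $\sup_t\mathbb E\|Q(t)\|_1<\infty$. In particular, the network is strongly stable.

*Proof.* Lemma 1 gives the first claim and reduces the second to the entry queues.

*Step 1: parameters.* Let $\delta=c_1\varepsilon$, where $c_1$ is a small constant chosen in Step 4. Taking $C_0$ large, and then $C_*$ large, makes each of the following at most $\delta$:

$$\frac{|I|HB}{T},\qquad\frac{dT}{N},\qquad\frac1n,\qquad\frac{2}{\delta^2N},\qquad Te^{-n^2/(8B)},\qquad\frac Tn e^{-c\xi n}. \tag{9}$$

In the last term, $c$ is the constant of (3). For the fourth term, use $N\ge C_0^2/\varepsilon^3$. For the last two, use $T\le2C_0HB/\varepsilon$ and $B\ge\xi B\ge C_*\log(H/\varepsilon)$. The constants $c$ and $C$ below do not depend on $c_1$, $C_0$ or $C_*$.

*Step 2: entry weights.* Define

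$$L(Q)=\sum_{a\in E}\int_0^{Q_a}\min(\xi_aq/N,1)\,dq ,$$

and let $\varphi_a=\min(\xi_aQ_a/N,1)$ be its gradient at the start of an epoch. Put $q_a=\lceil N/\xi_a\rceil$.

Call an epoch *misleading* if, at its start, there are an entry $a$ and a number $q\le q_a$ such that the number of CVs among the last $q$ arrivals at $a$ differs from $\xi_aq$ by more than $\delta N$. By Kolmogorov's maximal inequality, this has probability at most $2/(\delta^2N)\le\delta$ for each entry.

The vehicles waiting at $a$ are its last $Q_a$ arrivals. In an epoch that is not misleading, $\min(Z_a/N,1)$ is therefore within $\delta$ of $\varphi_a$. This includes the case $Q_a>q_a$, where $Z_a\ge(1-\delta)N$. Since $dT/N\le\delta$, we get $\|\omega-\varphi\|_\infty\le2\delta$.

*Step 3: drift.* Call an epoch *sound* if it is calm, is not misleading, and admits no poor block in full. Call it *heavy* if $\|\varphi\|_\infty=1$.

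Let $A$ be the vector of arrivals in an epoch, and put $X=\varphi\cdot(A-\mathbb EA)$. The change in $L$ satisfies

$$\Delta L\le\varphi\cdot(A-D)+CT^2/N,\qquad \varphi\cdot\mathbb EA\le(1-\varepsilon)Th(\varphi)+C\delta T .$$

In a sound epoch, Lemma 3 and Step 2 give $\varphi\cdot D\ge Th(\varphi)-C\delta T-CY$. In any other epoch we use $\varphi\cdot D\ge0$. A heavy epoch has $h(\varphi)\ge c$, so it satisfies

$$\Delta L\le-c\varepsilon T+C\delta T+X+CY+CT\,\mathbf 1\{\text{not sound}\}. \tag{10}$$

*Step 4: long runs of heavy epochs are unlikely.* Fix the start of an epoch, and let $k^*$ be the number of consecutive heavy epochs immediately before it. The first epoch is not heavy, so this run follows an epoch that is not heavy. Hence the run begins with $\|Q\|_1\le C'$ and $L\le C'$.

Fix $k$ and consider the last $k$ epochs. We bound the random terms in (10).

- The terms $X$ are bounded martingale differences.
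- By Lemma 2 and (9), the terms $Y$ are bounded with conditional mean at most $C\delta T$. Each epoch fails to be calm with conditional probability at most $C\delta$.
- On the event $k^*=k$, every vehicle admitted in these epochs is among the last $C'+CTk$ arrivals at its entry. Given the arrival counts, these vehicles meet a fixed family of at most $C'+CTk/n$ independent blocks. By (3) and (9), the expected number of poor blocks in this family is at most $C'+C\delta k$. Each block is admitted in full in at most one epoch.
- An entry with $\lambda_a=0$ is never misleading. If $\lambda_a>0$, choose $J$ so that $J$ epochs bring fewer than $q_a$ arrivals with probability at most $\delta$. After the first $J$ epochs, the indicator that $a$ is misleading is bounded by an indicator of mean at most $2\delta$ that depends only on the vehicles arriving in the preceding $J$ epochs. These indicators split into $J$ independent subsequences when each subsequence is considered on its own.

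Apply the Azuma–Hoeffding inequality to each of these sums. Outside an event of probability at most $C'e^{-c'k}$, the event $k^*=k$ implies

$$\sum\big(X+CY+CT\,\mathbf 1\{\text{not sound}\}\big)\le C\delta Tk+C' .$$

Summing (10) and using $L\ge0$ then gives $0\le C'-(c\varepsilon-C\delta)Tk$. Choose $c_1$ so that $C\delta\le c\varepsilon/2$. The inequality is then false for large $k$.

Thus $\mathbb P(k^*=k)\le C'e^{-c'k}$, uniformly in the chosen epoch. Throughout that epoch $\|Q\|_1\le C'+CTk^*$, so $\sup_t\mathbb E\|Q(t)\|_1<\infty$. ∎

**Corollary 1 (Unlimited trips).** Let $H=\infty$, $0<\varepsilon\le1/2$, $\lambda\in(1-\varepsilon)\Lambda$, and
$$B\ge2C_*\left(\frac1\varepsilon+\frac{\log(|I|/\varepsilon)}{\xi}\right).$$
Run G-MP with the parameter $H_0=\lfloor\varepsilon e^{\xi B/(2C_*)}\rfloor$ in place of $H$. With probability at least $1-Cte^{-cH_0}$, its first $t$ slots coincide with those of the stable, spillback-free system that has trip limit $H_0$.

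*Proof.* We have $H_0\ge|I|$, and (8) holds for $H_0$. Give both systems the same vehicles. They agree until some vehicle completes $H_0$ lane departures. Only the first $dt$ vehicles of each entry can be admitted by time $t$. Each has such a long route with probability at most $Ce^{-cH_0}$, because $R$ has spectral radius below one. ∎

### 4.3 Necessary conditions for stability in imperfect environments

The *ring* has one entry $0$ and two lanes $1,2$, each of storage exactly $B$. Its turning ratios and signal constraints are

$$r_{01}=r_{02}=r_{12}=r_{21}=\tfrac12,\qquad s_0\le1,\qquad s_1+s_2\le1 .$$

Thus $\Lambda=[0,1/2]$. Arrivals are Bernoulli with rate $\lambda>0$, and the penetration rate is $\xi<1$.

The argument below shows that a controller which sees no CV must act as if every admitted vehicle were still circling.

**Theorem 2 (Necessary condition for every CV-only controller).** If some CV-only controller strongly stabilizes the ring, then $H<\infty$. If also $H\ge120$, then

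$$\lambda\left(2-2^{1-H}+\frac{H(1-\xi)^{60B}}{32}\right)\le1. \tag{11}$$

*Proof.* *Step 1: no possible history leads to gridlock.* If both lanes are full and each head vehicle has chosen the other lane, no vehicle ever moves again. Stability forces this event to have probability zero.

There are countably many finite histories of arrivals, CV statuses and routes, and they are independent of the seed. Hence, for almost every seed, no history of positive probability leads to gridlock. Stability also implies that every vehicle is admitted almost surely.

*Step 2: unobserved stretches are slow.* Let $t_0$ be time zero or the moment just after an admission. Suppose that the ring then holds no CV and that the next $3B$ vehicles in the arrival order are NVs. Let $t_1$ be the moment when the last of these is admitted. We claim that $H<\infty$ and that more than $HB$ lane attempts occur in $(t_0,t_1]$.

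Build a second history that agrees with the actual one up to $t_0$ and has the same arrivals and CV statuses. Change only the later choices of NVs, as follows. Each vehicle leaving the entry chooses a lane that is not full. Each vehicle leaving a lane chooses the other lane. This is consistent with the past, because a head vehicle that has already been blocked had chosen the other lane.

In the second history the ring never holds $2B$ vehicles, since that would be a gridlock reached by finitely many choices. Thus no entry attempt is blocked.

Until one of the two histories has admitted all $3B$ vehicles, they produce the same observations and hence the same attempts. The second history is never behind in admissions, so it admits all $3B$ vehicles by $t_1$. By then more than $B$ of them have left the ring, each after exactly $H$ lane departures. This is impossible for $H=\infty$ and proves the claim.

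With positive probability the first $3B$ vehicles are NVs. Taking $t_0=0$ shows that $H<\infty$.

*Step 3: unobserved stretches are frequent.* Split the arrival sequence into *rounds*. Each round is the shortest next stretch containing at least $B$ vehicles whose first lane is $1$ and at least $B$ whose first lane is $2$. Rounds are i.i.d., have at least $2B$ vehicles, and have mean length $\bar m\le4B$.

Let $\ell_v$ be the number of lane departures on the route of vehicle $v$. It is a geometric variable truncated at $H$, independent of all first lanes and CV statuses. It satisfies $\mathbb E\ell_v=2-2^{1-H}$ and $\mathbb E\ell_v^2\le6$.

While a round is being admitted, $B$ vehicles join each lane. Every vehicle that was already inside must therefore leave its current lane. So, when round $j-1$ has just been admitted, a vehicle $v$ of round $i<j$ can still be inside only if $\ell_v\ge j-i$.

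Let $\mathcal S_j$ consist of all vehicles of earlier rounds that satisfy this inequality, together with the $3B$ vehicles that follow round $j-1$. Then

$$\mathbb E\sum_{v\in\mathcal S_j}\ell_v\le\bar m\,\mathbb E\ell_v^2+6B\le30B .$$

Call $j$ *dark* if this sum is at most $60B$ and $\mathcal S_j$ contains no CV. The first condition has probability at least $1/2$ and implies $|\mathcal S_j|\le60B$. Since CV statuses are independent of routes,

$$\mathbb P(j\text{ is dark})\ge\tfrac12(1-\xi)^{60B}.$$

For a dark $j$, Step 2 applies from the admission of the last vehicle of round $j-1$. It gives more than $HB$ lane attempts, of which at most $60B$ succeed. Hence at least $HB/2$ fail. The intervals belonging to distinct even values of $j$ are disjoint, because each spans at most two rounds.

*Step 4: counting attempts.* Strong stability gives times $t\to\infty$ along which $\mathbb EQ_0(t)/t\to0$. Fix $0<\gamma<1$ and let $k=\lfloor(1-\gamma)\lambda t/\bar m\rfloor$. Along these times, with probability tending to one, the first $k+2$ rounds have been admitted by time $t$.

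At most $t$ lane attempts have occurred by then, and the vehicles still inside have at most $2BH$ departures left. On this event,

$$t\ge\sum_{v\text{ in the first }k\text{ rounds}}\ell_v-2BH+\frac{HB}{2}\,\#\{j\le k:\ j\text{ even and dark}\}.$$

The sum divided by $k$ converges in $L^1$ to $\bar m\,\mathbb E\ell_v$, and the count is at most $k$. Taking expectations, dividing by $t$ and passing to the limit gives

$$1\ge(1-\gamma)\lambda\left(\mathbb E\ell_v+\frac{HB(1-\xi)^{60B}}{8\bar m}\right).$$

Use $\bar m\le4B$ and let $\gamma\to0$ to obtain (11). ∎

The term $1/\varepsilon$ in (8) is the familiar cost of random fluctuations in a finite buffer, and we include its proof for completeness. The *fork* has one entry $0$ and one lane $1$ of storage exactly $B$, with $r_{01}=1/2$, $s_0\le2$ and $s_1\le1$. Vehicles exit after the lane, so $\Lambda=[0,2]$.

**Theorem 3 (Necessary reserve).** If any controller, even a fully informed one, strongly stabilizes the fork at $\lambda=2(1-\varepsilon)$, then $B\ge1/(217\varepsilon)$.

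*Proof.* Split the vehicles into groups of $m=432B^2$, and let $G$ count the members of a group that choose the lane. Admitting the group takes at least $\max(m/2,G-B)$ slots. Consecutive groups share at most one slot.

The centered binomial variable $G-m/2$ is symmetric, has variance $m/4$, and has fourth moment at most $3(m/4)^2$. Hölder's inequality gives $\mathbb E(G-m/2)^+\ge\sqrt m/(4\sqrt3)=3B$. Thus

$$\mathbb E\max(m/2,G-B)-1\ge m/2+B .$$

By the law of large numbers, the long-run admission rate is at most $m/(m/2+B)$. Stability requires this to be at least $\lambda$. Hence $\varepsilon\ge1/(216B+1)\ge1/(217B)$. ∎

**Corollary 2 (Sharp storage law).** Let $\varepsilon\le1/400$, $\xi\le1/2$ and $\max\{120,\log_2(1/\varepsilon)\}\le H<\infty$. Consider the disjoint union of the ring and the fork, with penetration rate $\xi$ and $\bar A=2$. The least $B$ for which a CV-only controller can strongly stabilize every demand in $(1-\varepsilon)\Lambda$ is, up to absolute constant factors,

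$$\frac1\varepsilon+\frac{\log(H/\varepsilon)}{\xi}.$$

*Proof.* Theorem 1 gives the upper bound. Loading only the fork gives $B\ge1/(217\varepsilon)$.

Loading only the ring, with $\lambda=(1-\varepsilon)/2$, turns (11) into

$$H(1-\xi)^{60B}\le64\left(\frac{\varepsilon}{1-\varepsilon}+2^{-H}\right)\le192\varepsilon .$$

Since $1-\xi\ge e^{-2\xi}$ and $H/\varepsilon\ge192^2$, this gives $B\ge\log(H/\varepsilon)/(240\xi)$. ∎

**Remark 2 (Relation to the conditions for CV-MP).** A string of $B$ consecutive arrivals contains no CV with probability $(1-\xi)^B$. The necessary condition of Tan et al. (2025a) forbids links from filling with such strings. Theorem 1 allows the strings to occur and asks only that their probability be at most a fixed power of $\varepsilon/H$, together with $B\ge C/\varepsilon$. Corollary 2 shows that a requirement of this form is unavoidable in general.

## 5. Conclusion and Future Work

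In the queueing model studied here, CV-only control does not need a CV on every occupied movement. With a trip limit $H\ge|I|$, storage of order $1/\varepsilon+\log(H/\varepsilon)/\xi$ lets a decentralized MP rule serve all demands in $(1-\varepsilon)\Lambda$ on any network without spillback. This order is optimal in the worst case, in the range of Corollary 2. Without a trip limit, there is a network on which no CV-only controller is stable below full penetration.

Several questions remain open. The constant $C_*$ grows with the network, because G-MP keeps the total number of vehicles in the lanes below $B$. The long epochs produce large entry queues, and we have not evaluated delay or run simulations. The model omits travel times and switching losses. Finally, Theorem 2 concerns one network, and it would be useful to characterize the topologies that force the term $\log(H/\varepsilon)/\xi$.
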